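# The Price of Efficient Duplication: Multicast Control over Broadcast Erasure Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multicast controller of Cai, Llorca, Tulino and Molisch labels each copy of a packet with the destinations it must serve, and splits labels into disjoint parts. This *efficient duplication* costs no routing throughput on point-to-point links. We show that it can lose almost the largest possible factor on broadcast erasure links. We consider one source, $D$ destinations, and non-interfering transmitters that learn who received a packet after sending it. For large $D$, we construct a network of quasi-polynomial size in which every efficient policy is a factor $\Omega(D/4^{\log^*D})$ below capacity, and a factor $\Omega(D/(4^{\log^*D}\log D))$ below a simple uncoded policy. Conversely, in every network of this model, some centralized efficient policy is within a factor $O(D/(\log^*D)^{\delta})$ of capacity, for an absolute constant $\delta>0$. The worst-case loss is therefore $o(D)$, yet it eventually exceeds $D/\log\cdots\log D$ for any fixed number of logarithms. The results are asymptotic, and their constants are large.

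## I. Introduction

Services such as conferencing and vehicle coordination deliver one stream to many users. Copying packets inside the network saves resources, but it breaks the flow conservation on which backpressure control relies. Cai et al. [1], [2] resolve this by attaching to each copy its *duplication status*, the set of destinations for which it is responsible. On point-to-point links they show that these sets may be kept disjoint, and they derive a distributed policy with optimal routing throughput and cost.

A wireless transmission, however, is heard by a random set of neighbors. This leaves two questions about the reach of the design:

- whether disjoint destination sets remain optimal among uncoded policies;
- how far below the capacity of the network they can fall.

For the first question, the unicast evidence is favorable. Neely and Urgaonkar [3] prove that it suffices to hand each packet to one of the nodes that heard it. Feng et al. [4] prove the same for wireless service chains. Protocols that make each forwarder responsible for some of the receivers have also been proposed for multicast [5].

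For the second question, coding attains the minimum cut [6], [7], and with one destination feedback can replace coding [8]. Separate unicast flows lose at most a factor $D$. The largest loss in terms of $D$ that we know in the literature is $\Omega(\sqrt D)$, obtained from the directed Steiner tree instances of Zosin and Khuller [9]–[11]. Those networks are wired, so they do not separate efficient policies from other uncoded ones.

We answer both questions for a single stream on non-interfering broadcast erasure links:

- We construct networks with independent erasures in which efficient duplication loses $\Omega(D/4^{\log^*D})$ against capacity, and $\Omega(D/(4^{\log^*D}\log D))$ against uncoded forwarding (Theorem 1).
- We prove that the loss against capacity is always $O(D/(\log^*D)^\delta)$, so no construction can have linear loss (Theorem 2).
- We give a five-node example with a strict loss for $D=2$.

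These results limit the extension of [1] and do not contradict its wired theorems. Our second proof uses anypath distances [12], greedy covering by density [13], shared rejection sampling [14], and the weak regularity argument of Frieze and Kannan [15]. The tower of scales in our construction is reminiscent of Gowers' lower bound for the regularity lemma [16].

## II. System Model

The network has a finite node set $\mathcal V$, a source $o$, and a set $\mathcal D\subseteq\mathcal V\setminus\{o\}$ of $D$ destinations. Time is slotted. Each *interface* $e$ has

- a transmitting node $v_e$;
- a positive integer capacity $C_e$, in transmissions per slot;
- a random receiver set $R_e$, which by convention contains $v_e$.

The transmissions of a slot take place in sequence. For each one, $R_e$ is drawn independently from a fixed law and revealed afterwards. A link $(i,j)$ of [1] is the case $R_e=\{i,j\}$.

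Packets arrive at $o$, i.i.d. over slots, at mean rate $\lambda$. They need no processing, which is the case $M_\phi=1$ of [1]. A policy *supports* $\lambda$ if the expected number of packets delivered to all destinations by slot $t$ is $\lambda t-o(t)$.

We write $\log^*D$ for the number of applications of $\log_2$ needed to bring $D$ to at most $1$.

## III. Policy Space

### A. Uncoded Policies

An uncoded policy lets a node store and retransmit any packet it has heard. Let $\lambda_U$ be the supremum of the rates supported by such policies. Our other benchmark is the minimum cut

$$
\lambda^\star=\min_{A\ni o,\ \mathcal D\not\subseteq A}\ \sum_{e:\,v_e\in A}C_e\Pr[R_e\not\subseteq A]. \tag{1}
$$

This is the capacity with coding [6], [7], although our proofs use only the formula. We assume $\lambda^\star>0$.

### B. Efficient Policies

In an efficient policy, each copy carries a label $S\subseteq\mathcal D$, which is $\mathcal D$ on arrival. The permitted operations are as follows.

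- A node may split a copy into copies whose labels partition $S$.
- After seeing the receiver set $R$ of a transmission, the policy partitions $S$ into labels $(S_w)_{w\in R}$ for the copies at these nodes.
- A copy with empty label is discarded. A copy with label $\{d\}$ at node $d$ is delivered.

As in [1], [2], labels are never enlarged, merged or cancelled, so a destination is served only by the copy responsible for it. Decisions may use the entire history of the network. Let $\lambda_E$ be the supremum of the supported rates.

Overlapping labels would gain nothing if every copy still had to serve its whole label, since they could be shrunk to a partition at each duplication.

## IV. Queueing System

Two lemmas reduce throughput questions to questions about one packet.

A *task* transmits one copy repeatedly on one interface. It stops after each transmission with a probability that depends only on the receiver set and is positive on average. A *plan* is a finite decision tree of tasks, splits and coin tosses that delivers one packet. Its *load* $\mu_e$ is its expected number of transmissions on $e$.

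**Lemma 1.** If a plan has $\lambda\mu_e<C_e$ for all $e$, then $\lambda$ is supported. The policy is efficient if the plan is.

*Proof.* Create one queue per task. Assign the transmission opportunities of each interface to its tasks at random, so that every task receives more than $\lambda$ times its expected number of transmissions per packet. Each queue then has mean service rate greater than $\lambda$ times the probability of reaching its task.

A queue whose time-average arrival rate is at most its time-average service rate is rate stable [17]. Induction from the root and the strong law of large numbers show that packets are completed at rate $\lambda$ almost surely. Fatou's lemma gives the claim in expectation. ∎

Call $(v,S)$ *viable* if every destination in $S$ is reachable from $v$. A *potential* is a nonnegative function $\Psi$ on viable pairs that is subadditive in $S$ and satisfies $\Psi(v,\emptyset)=\Psi(d,\{d\})=0$. The *drop* of a transmission of $(v,S)$ with receiver set $R$ is

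$$
\max\Big\{\Psi(v,S)-\sum_{w\in R}\Psi(w,S_w)\Big\},
$$

where the maximum is over partitions into viable pairs. The drop is nonnegative because $v\in R$.

**Lemma 2.** If the expected drop on each interface $e$ is at most $c_e$ for every viable label, then

$$
\lambda_E\,\Psi(o,\mathcal D)\le\sum_e c_eC_e .
$$

*Proof.* All copies of a delivered packet were viable, and their total potential went from $\Psi(o,\mathcal D)$ to $0$. Splitting does not lower this total, and a transmission lowers it by at most its drop. The drops of all transmissions of viable copies in $t$ slots have expected sum at most $t\sum_e c_eC_e$. ∎

## V. Capacity Region

**Theorem 1.** For every sufficiently large $D$, there is an acyclic network with $2^{O(\log^7D)}$ nodes and independent receptions in which

$$
\frac{\lambda^\star}{\lambda_E}=\Omega\!\left(\frac{D}{4^{\log^*D}}\right),
\qquad
\frac{\lambda_U}{\lambda_E}=\Omega\!\left(\frac{D}{4^{\log^*D}\log D}\right).
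$$

In the construction, each hop advances one random walk per destination. A destination remains reachable only if its walk ends each phase at a nonnegative value. An unlabeled packet can afford to lose half the destinations per phase, whereas a labeled copy must keep all of its own. A copy with a large label cannot steer that many walks. Each phase therefore forces a constant fraction of the destinations into exponentially smaller labels.

*Proof.* **1) Scales.** Set

$$
n_1=\lceil\log_2D\rceil,\qquad n_{j+1}=\lceil21\log_2n_j\rceil,\qquad m_j=2^{n_j}.
$$

Let $J+1$ be the first index with $n_{J+1}<256$. We have $m_1\ge D$ and $m_{j+1}\ge n_j^{21}$. For $j\le J$ we also have $n_{j+1}\le2n_j/3$, so $\sum_{j\le J}1/n_j\le3/256$.

If $L_j$ is the $j$-th iterated logarithm of $D$, induction gives $n_j\le42\max(L_j,6)$. Hence $J\le\log^*D$.

**2) The network.** There is a list of $b=O(D^2)$ vectors in $\{-1,1\}^{\mathcal D}$ such that the coordinates of a uniformly chosen member are unbiased and four-wise independent [18]. Take a complete $b$-ary tree rooted at $o$, of depth $\tau=\sum_{j\le J}n_j^6=O(\log^6D)$. Mark the edges from each inner node to its children with these vectors.

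A node at depth $\ell<\tau$ has one interface, of capacity $b^{\tau-\ell}$. Each child hears it independently with probability $1/b$.

Divide the levels into consecutive phases, with $n_j^6$ steps in phase $j$. A leaf *serves* $d$ if, in every phase, the $d$-coordinates of the marks on its path have a nonnegative sum. Each leaf has a reliable unit-capacity link to its own gateway. The gateway has a separate reliable unit-capacity link to each destination that the leaf serves.

Every level of the tree has total capacity $C=b^\tau$. The number of nodes is as claimed.

**3) Achievable rates.** In a *walk*, each inner node transmits until some child hears, and passes the packet to a uniformly chosen child that heard it. The leaf and its gateway then forward the packet to every destination they serve.

A hop takes at most two transmissions on average, and the next node is uniform. A walk therefore has load at most $2C_e/C$ on each interface, and it reaches each destination with probability at least $2^{-J}$.

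Fix a cut $A$ in (1). The expected number of transmissions of the walk from $A$ that are heard outside $A$ is at least $2^{-J}$. It is also at most $2/C$ times the value of the cut. Thus

$$
\lambda^\star\ge2^{-J-1}C. \tag{2}
$$

For an uncoded plan, perform $\lceil2^J\ln(bD)\rceil$ walks. The expected number of missed destinations is at most $1/b$. For each of them, choose a uniform leaf that serves it and send the packet along that path. Each such repair has load at most $b2^JC_e/C$. Lemma 1 gives

$$
\lambda_U=\Omega\big(2^{-J}C/\log D\big). \tag{3}
$$

**4) The potential.** Fix phase $j$, and write $n=n_j$ and $T=n^6$. Define functions on the integers by

$$
h_T(\sigma)=\min\{1,(-\sigma)^+/n^2\},\qquad
h_i(\sigma)=\tfrac12\big[h_{i+1}(\sigma-1)+h_{i+1}(\sigma+1)\big].
$$

Each $h_i$ takes values in $[0,1]$ and is $n^{-2}$-Lipschitz. A sum of $T$ independent fair signs takes any given value with probability at most $n^{-3}$, and it has at most $n^2$ possible values in $(-n^2,n^2)$. Hence $h_0(0)\ge\frac12-\frac1{2n}$.

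Let $v$ lie $i$ steps into the phase, and let $\sigma_d(v)$ be the sum of the $d$-coordinates of those $i$ marks. Set $F_v(\emptyset)=0$, and otherwise

$$
F_v(U)=\sum_{d\in U}\left[h_i(\sigma_d(v))-\frac{2\log_2|U|}{n^2}-\frac{T-i}{n^7}\right]. \tag{4}
$$

Define weights by $\omega_J=1$ and $\omega_{j-1}=(\frac12-\frac4{n_j})\omega_j$. Then $\omega_0\ge2^{-J-1}$. Put

$$
\Psi(v,S)=\omega_j\max\Big\{\min(|S|,m_{j+1}),\ \max_{U\subseteq S,\ |U|\le m_j}F_v(U)\Big\}. \tag{5}
$$

This function is monotone in $S$. It is also subadditive, because splitting $U$ only increases the summands in (4).

At the end of phase $j$, every destination in a viable label has $\sigma_d\ge0$. So $F_v\le0$ on its subsets, and (5) equals $\omega_j\min(|S|,m_{j+1})$. At the start of phase $j$, taking $|U|=\min(|S|,m_j)$ gives

$$
\Psi(v,S)\ge\omega_{j-1}\min(|S|,m_j). \tag{6}
$$

At a node shared by two phases we use the formula of the later phase. By (6), it is at least the formula of the earlier one. At gateways and destinations we put $\Psi=0$.

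**5) The drop.** Consider a transmission of $(v,S)$ in phase $j$. If the first term attains the maximum in (5), its subadditivity makes the drop zero.

Otherwise, fix a maximizing $U$ and put $u=|U|$. Since $F_v(U)\le u\le|S|$, we must have $u>m_{j+1}\ge n^{21}$. For each child $w$, let

$$
X_w=\sum_{d\in U}\big[h_i(\sigma_d(v))-h_{i+1}(\sigma_d(w))\big].
$$

The term for $d$ is the $d$-coordinate of the mark of $w$, times a coefficient that does not depend on $w$ and has magnitude at most $n^{-2}$. For uniform $w$, four-wise independence gives $\mathbb E X_w^4\le3u^2n^{-8}$.

Any partition of $S$ induces a partition of $U$. We compare the summands of (4) before and after the transmission.

- A destination in a part of size at most $u/2$ gains at least $2n^{-2}$ from the logarithm and loses at most $n^{-2}$ from $h$. Its net gain is at least $n^{-2}$.
- A part larger than $u/2$ that stays at $v$ loses nothing.
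- A part $U'$ larger than $u/2$ that moves to $w$ loses at most $X_w+n^{-2}|U\setminus U'|-u/(2n^7)$. The gains of the other parts cancel the middle term.

Since $\omega_j\le1$, the drop is at most the sum of $(X_w-u/(2n^7))^+$ over the children that heard the transmission. Each child hears with probability $1/b$, and $(x-a)^+\le x^4/a^3$ for $a>0$. The expected drop is therefore at most

$$
\frac{3u^2n^{-8}}{(u/(2n^7))^3}=\frac{24n^{13}}{u}\le\frac{24}{n^8}.
$$

**6) Conclusion.** Take $c_e=24n_j^{-8}$ in phase $j$. Take $c_e=m_{J+1}\le2^{255}$ on the links from leaves, and $c_e=0$ on the links from gateways. Then

$$
\sum_ec_eC_e\le C\Big(2^{255}+\sum_{j\le J}24n_j^{-2}\Big)=O(C).
$$

By (6), $\Psi(o,\mathcal D)\ge2^{-J-1}D$, so Lemma 2 gives $\lambda_E=O(2^JC/D)$. Comparing this with (2) and (3) proves the theorem. ∎

## VI. Control Policy Design

We now show that the loss is always $o(D)$. Suppose a random route suits each destination with some small probability. The main step converts it into an efficient procedure that suits almost all of a large set of destinations, at a small price per destination.

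### A. Trial Trees and Guides

A *trial tree* is a finite rooted tree in which each inner vertex $x$ has a price $\gamma(x)\ge0$ and a law $P(\cdot|x)$ of full support on its children. It comes with a set $S$ of *tokens*, and a set $E_d$ of leaves for each $d\in S$. Its *price* is the largest sum of prices on a root-to-leaf path.

A *guide* for a subset of the tokens starts with them in one group at the root. It may toss coins and split groups for free, but it never merges groups.

It may also make a *draw* for a group at a vertex $x$. This is a random experiment with finitely many outcomes. Each outcome names a child $w$ of $x$ and a subset of the group, which moves to $w$ as its own group. If every child $w$ is named with probability at most $BP(w|x)$, the draw may be made at price $B\gamma(x)$. This is the expected price of producing it by rejection sampling.

A guide must have a finite decision tree and bring all its tokens to leaves. Token $d$ *succeeds* if it ends in $E_d$. The decision tree, with these success events, is itself a trial tree. Its price is the price of the guide.

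**Guides compose.** A guide on the decision tree of another guide yields a guide on the original tree, with the same success probabilities and no larger price. To see this, represent an outer group at an inner decision vertex by its intersections with the inner groups at that vertex. An outer draw with factor $B'$ on an inner draw with factor $B$ becomes a draw with factor $BB'$ for the relevant intersection. If that intersection is empty, or the inner vertex is a coin toss, it becomes a coin toss.

### B. Raising the Success Probability

Let $\Phi(k)=2^{2^{2^k}}$.

**Lemma 3.** There is an absolute constant $k_0\ge8000$ with the following property. Suppose a trial tree has price at most $K$, and $P(E_d)=p\in(0,1)$ for all $d\in S$. Put $\nu=p(1-p)$. Let $k\ge\max(K,k_0/\nu)$ be an integer with $|S|\ge k^3$. Then some guide has average success probability at least $p+\nu/2000$, and it is either

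1. a guide for $S$ of price at most $\Phi(k)$, or
2. a guide for $k$ tokens of price at most $12K$.

*Proof.* Give $\mathbb R^S$ the inner product $\langle f,g\rangle=|S|^{-1}\sum_df_dg_d$. Set

$$
\epsilon=4^{-k},\qquad\zeta=\epsilon^3,\qquad n=\epsilon^{-3}.
$$

Along a $P$-random path, $M(x)=(P(E_d|x))_{d\in S}$ is a martingale. It ends at the vector $f$ of success indicators. The squared norms of its increments have expected sum $\nu\le1/4$.

**1) Blocks.** Cut the path into blocks. A block ends at a leaf, or as soon as $M$ is at distance at least $\epsilon$ from its value at the start of the block. The expected number of blocks is at most $1+\nu/\epsilon^2\le\epsilon^{-2}$.

Call a step *large* if its increment has norm at least $2\epsilon$. A large step ends its block. The expected number of large steps is at most $1/(16\epsilon^2)$.

Let $Y$ be the increment of a block, and let $Y^\circ$ be the increment of its large step, or $0$ if it has none. Let $y$ be $Y-Y^\circ$ minus its conditional mean at the start of the block. Then $\|y\|\le6\epsilon$ and $|y_d|\le2$.

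**2) Regular partitions.** Condition on the vertex at which a block starts. Given a partition of $S$, let $\bar y$ be the average of $y$ on each cell, and put $\tilde y=y-\bar y$. Both have conditional mean zero, norm at most $6\epsilon$, and entries in $[-4,4]$.

We claim that some partition, with at most $r=(17/\zeta)^{4/\zeta^2}$ cells, satisfies

$$
\mathbb E\langle\tilde y,\tilde y'\rangle^2
=\frac1{|S|^2}\sum_{d,d'}\big(\mathbb E\,\tilde y_d\tilde y_{d'}\big)^2\le\zeta^2, \tag{7}
$$

where $\tilde y'$ is an independent copy of $\tilde y$.

Start with one cell. If (7) fails, some value $z$ of $\tilde y'$ has $\mathbb E\langle\tilde y,z\rangle^2>\zeta^2$. Round its entries toward zero to multiples of $\zeta/2$. The result $\hat z$ takes at most $17/\zeta$ values, has $\|\hat z\|\le1$, and satisfies $\mathbb E\langle\tilde y,\hat z\rangle^2\ge\zeta^2/4$.

Refining the partition by the level sets of $\hat z$ therefore raises $\mathbb E\|\bar y\|^2$ by at least $\zeta^2/4$. This can happen at most $4/\zeta^2$ times, which proves the claim. Fix such a partition at every block start.

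**3) A useful tilt.** Consider three martingales $N$ that start at zero:

- (a) the sum over steps of $\Delta M\,\mathbf 1_{\rm large}$ minus its conditional mean;
- (b) the sum of $\bar y$ over blocks;
- (c) the sum of $\tilde y$ over blocks.

We claim that the final value of at least one of them satisfies

$$
\mathbb E\langle N,f\rangle\ge\nu/9,\qquad\mathbb E\|N\|^2\le2\nu. \tag{8}
$$

Let $\beta=\mathbb E\sum\|Y^\circ\|^2\le\nu$. Martingale (a) has $\mathbb E\langle N,f\rangle=\beta$ and $\mathbb E\|N\|^2\le\beta$, which suffices if $\beta\ge\nu/9$.

Otherwise, the values of $\mathbb E\langle N,f\rangle$ for (b) and (c) add up to

$$
\mathbb E\sum\langle Y-Y^\circ,Y\rangle\ge\nu-\sqrt{\beta\nu}\ge2\nu/3.
$$

Both have $\mathbb E\|N\|^2\le(\sqrt\nu+\sqrt\beta)^2\le2\nu$. This proves (8).

Freeze each coordinate of this $N$ when its absolute value first reaches $36$, and call the result $\hat N$. In cases (b) and (c), this is checked only at block ends. Increments have entries of magnitude at most $4$, so $|\hat N_d|\le40$. The Cauchy–Schwarz and maximal inequalities give $\mathbb E|N_d-\hat N_d|\le\mathbb EN_d^2/36$.

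Hence the martingales $W_d=1+\hat N_d/80$ stay in $[\frac12,\frac32]$, and their final values satisfy

$$
\mathbb E\langle W,f\rangle\ge p+\nu/1440. \tag{9}
$$

In cases (b) and (c), extend $W$ inside blocks by conditional expectation. It remains to let each token $d$ follow approximately the tilted law $W_dP$.

**4) Case (a).** At a vertex $x$, $W_d(w)$ has a common value $W_d^0$ on all children $w$ reached by steps that are not large. Put $W_d^0=1$ if there are no such children.

A group generates independent samples $(w,u)$, with $w\sim P(\cdot|x)$ and $u$ uniform on $[0,1]$. Token $d$ accepts a sample if

$$
u\le W_d(w)/(3W_d^0).
$$

This threshold lies in $[\frac19,1]$. A draw returns the first sample that some member accepts, and the accepting members move. It has factor at most $9$. Each token follows exactly $W_dP$, and a group splits only on a large step.

By Wald's identity, a token at $x$ sees at most $9P(\text{large}|x)$ large samples on average. It visits $x$ with probability at most $\frac32P(x)$. So it sees at most $\epsilon^{-2}$ large samples on average in total.

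Once a group and its ancestors have seen $n$ draws return a large step, let the group follow $P$ without splitting. This changes each success probability by at most $\epsilon$. There are now at most $2^n$ final groups, and the ancestry of each makes at most $n+1$ draws per vertex. The price is at most $9(n+1)2^nK\le\Phi(k)$.

**5) Case (b).** At the start of each block, split each group according to the partition of that block. Members of a group then share the same martingale $W_d$ through the end of the block. They can follow $W_dP$ together, using draws of factor $3$.

After $n$ blocks, follow $P$ without splitting. This changes each success probability by at most $\frac32\epsilon$. The price is at most $3r^nK=2^{2^{O(k)}}\le\Phi(k)$.

**6) Case (c).** Choose $d_1,\dots,d_k$ independently and uniformly from $S$. These tokens will stay in one group. In the estimates below, the path has law $P$ and is independent of the tokens.

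For a block, let $g_d=W_d(\text{end})/W_d(\text{start})-1$. Then $g_d=\rho_d\tilde y_d$, where $\rho_d\in[0,1/40]$ is known at the start of the block. So $g$ has conditional mean zero, $|g_d|\le1/10$ and $\|g\|\le\epsilon$. Also, (7) holds with $g$ in place of $\tilde y$.

Put $\pi=\prod_{i=1}^k(1+g_{d_i})$. Call the outcome of the block *clipped* if at least two indices have $|g_{d_i}|>1/k$. By Markov's inequality over the tokens, this has probability at most $k^6\epsilon^4$.

Let $\hat\pi=1$ on clipped outcomes and $\hat\pi=\pi$ otherwise, so that $\frac14\le\hat\pi\le3$. Let $\kappa$ be the mean of $\hat\pi$ given the tokens and the block start. The guide traverses the block with density $\hat\pi/\kappa$. Its transition law at $x$ is

$$
P(w|x)\,\frac{\mathbb E[\hat\pi\mid w]}{\mathbb E[\hat\pi\mid x]}\le12P(w|x),
$$

so its price is at most $12K$.

We first show that $\kappa$ is close to $1$. Expand $\pi$ over index sets $I$. Terms with $|I|=1$ have mean zero over the block. For $|I|\ge2$ and an independent copy $g'$ of $g$,

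$$
\mathbb E_{\rm tokens}\Big(\mathbb E_{\rm block}\prod_{i\in I}g_{d_i}\Big)^2
=\mathbb E\langle g,g'\rangle^{|I|}\le\zeta^2 .
$$

Since $|\pi-1|\le2^k$, it follows that $\mathbb E|\kappa-1|\le2^k\zeta+2^kk^6\epsilon^4$.

Let $\Theta$ be the sum over blocks of $\mathbf 1_{\rm clipped}+|\kappa-1|$. For large $k$,

$$
\mathbb E\Theta\le\epsilon^{-2}\big[2^k\epsilon^3+(2^k+1)k^6\epsilon^4\big]\le2^{1-k}.
$$

The product of $\pi$ over all blocks is $\prod_iW_{d_i}\le(3/2)^k$. Since $1/\kappa\ge\exp(-|\kappa-1|)$, the path density of the guide is at least $(1-\Theta)\prod_iW_{d_i}$. Writing $\bar W=\langle W,\mathbf 1\rangle$, we find that the first token succeeds with probability at least

$$
\mathbb E\big[\langle W,f\rangle\,\bar W^{k-1}\big]-2(3/4)^k. \tag{10}
$$

A block increment of $\bar W$ is $\langle\tilde y,\chi\rangle/80$, where $\chi$ indicates the unfrozen coordinates. By (7) and Cauchy–Schwarz, its conditional variance is at most $\zeta$. Thus $\mathbb E(\bar W-1)^2\le\epsilon$.

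Now use $\bar W^{k-1}\ge1-k|\bar W-1|$ and (9). The quantity in (10) is at least

$$
p+\frac{\nu}{1440}-\frac32k2^{-k}-2(3/4)^k\ \ge\ p+\frac{\nu}{1440}-\frac1k .
$$

By symmetry, the same bound holds for the average over the $k$ positions. A token is repeated with probability at most $k^2/|S|\le1/k$. So some choice of $k$ distinct tokens has average success probability at least $p+\nu/1440-2/k$.

In all three cases the loss from (9) is at most $2/k$. For large $k_0$, this leaves at least $p+\nu/2000$. ∎

**Lemma 4.** There is an absolute constant $\alpha$ with the following property. Let $0<\eta\le1/4$. Suppose a trial tree has price at most $1/\eta$, $P(E_d)\ge\eta$ for all $d\in S$, and $\log^*|S|\ge\eta^{-\alpha}$. Then some nonempty $S'\subseteq S$ has a guide of price at most $\eta|S'|$ in which every token succeeds with probability at least $1-\eta$.

*Proof.* We work in rounds, starting from $p=\eta$. Suppose all success probabilities are at least $p$. Make them equal to $p$ by appending free coin tosses and shrinking the events, and apply Lemma 3.

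At least a fraction $\nu/4000$ of the guided tokens now have success probability at least $p+\nu/4000$. Keep those tokens, and use the decision tree of the guide in the next round. After $I=O(\log(1/\eta))$ rounds we reach $p\ge1-\eta$. In each round, $\nu\ge\eta/2$.

To choose $k$, put $z_0=\lceil2k_0/\eta\rceil$ and $z_{i+1}=\Phi(z_i)$. Say that the state is $(i,j)$ if the price is at most $z_i$ and there are at least $z_j$ tokens. When $j-i\ge2$, use $k=z_m$ with $m=\lfloor(i+j)/2\rfloor$.

The retained fraction is at least $1/z_0$, so the next state is $(m+1,j-1)$ or $(i+1,m-1)$. In either case $j-i+6$ keeps at least half its value. Starting from $(0,2^{I+3})$, we therefore have $j-i\ge2$ throughout. The final price is at most $z_i\le\eta z_j\le\eta|S'|$.

The initial state is available, because

$$
\log^*z_{2^{I+3}}=\log^*z_0+3\cdot2^{I+3}<\eta^{-\alpha}
$$

for a suitable absolute $\alpha$. Composing the guides finishes the proof. ∎

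### C. Control Policy

We return to the network. Fix prices $c_e>0$ per transmission, with $\sum_ec_eC_e=\lambda^\star$. For $\psi:\mathcal V\to[0,\infty)$, put

$$
\nabla_e\psi=\mathbb E\Big[\psi(v_e)-\min_{w\in R_e}\psi(w)\Big].
$$

Suppose $\psi$ vanishes at some destination. Applying (1) to the cuts $\{\psi>s\}$ and integrating over $0\le s<\psi(o)$ gives

$$
\lambda^\star\psi(o)\le\sum_eC_e\nabla_e\psi. \tag{11}
$$

Fix $0<\theta\le1$, and put $L=1000/\theta$ and $\eta=\theta^2/1000$. For $H\subseteq\mathcal V$, let $a_H$ be the largest function $\mathcal V\to[0,L]$ that vanishes on $H$ and has $\nabla_ea_H\le c_e$ for all $e$. It exists because these functions form a compact set that is closed under maxima.

If $v\notin H$ and $a_H(v)<L$, some interface at $v$ has $\nabla_ea_H=c_e$, since otherwise $a_H(v)$ could be raised. Transmit on that interface until a node of smaller value hears, and move to the receiver of smallest value. The expected price of this hop equals the expected decrease of $a_H$.

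Repeating gives a *route* to $H$, with fewer than $|\mathcal V|$ hops and expected price $a_H(v)$. Write $a_d=a_{\{d\}}$. By (11), $a_d(o)\le1$ for every destination $d$.

**Lemma 5.** Let $U\subseteq\mathcal D$ satisfy $\log^*(\theta|U|/32)\ge\eta^{-\alpha}$. For some nonempty $S'\subseteq U$, an efficient plan serves the label $S'$ from $o$ at expected price at most $3\theta|S'|$.

*Proof.* If some $d\in U$ has $a_d(o)<\theta$, take $S'=\{d\}$. Assume that none does.

**1) Shared interfaces are near the source.** Put $\psi_d=\min(a_d,\theta)$, so that $\nabla_e\psi_d\le c_e$. Let

$$
U_e=\{d\in U:\nabla_e\psi_d\ge\theta c_e/4\}.
$$

Call $e$ *shared* if $|U_e|\ge\theta|U|/4$, and let $H$ be the set of nodes with a shared interface. An interface that is not shared has $\sum_{d\in U}\nabla_e\psi_d\le\theta|U|c_e/2$.

The functions $\psi'_d=\min(\psi_d,\theta a_H/4)$ vanish on $H$ and satisfy $\nabla_e\psi'_d\le\nabla_e\psi_d+\theta c_e/4$. Thus every interface has

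$$
\sum_{d\in U}\nabla_e\psi'_d\le\tfrac34\theta|U|c_e .
$$

Summing (11) over these functions gives $\min(\theta,\theta a_H(o)/4)\le3\theta/4$. Hence $a_H(o)\le3$.

**2) A trial tree.** Let $e$ be shared and $d\in U_e$. Then $R_e$ contains a node with $a_d<\theta$ with probability at least $c_e/4$. In particular, $c_e\le4$. So $\lceil4/c_e\rceil$ transmissions on $e$ cost at most $8$, and they reach such a node with probability at least $1/2$.

Build a trial tree that follows the route from $o$ to $H$. Each hop is a vertex, priced at its expected price. Stop at a leaf if the next hop would bring the sum of prices above $6$. By Markov's inequality, this happens with probability at most $1/2$.

On reaching $H$, make $\lceil4/c_e\rceil$ transmissions on a shared interface $e$. Each is a vertex of price $c_e$, whose children are the possible receiver sets. The tree has price at most $14$.

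Let $G_d$ be the event that one of these final receiver sets contains a node with $a_d<\theta$. The average of $P(G_d)$ over $U$ is at least $\theta/16$. Hence the set $S=\{d\in U:P(G_d)\ge\theta/32\}$ has at least $\theta|U|/32$ members.

Let $E_d$ be the event that $G_d$ holds and the route visits only nodes with $a_d<L$. Suppose the route visits a node with $a_d=L$. From the first such visit, track the minimum of $a_d$ over that node and all later receivers.

Every later transmitter is among these nodes, so a transmission on $e$ lowers the minimum by at most $c_e$ in expectation. The remaining expected price is at most $14$. Therefore

$$
P(G_d\setminus E_d)\le\frac{14}{L-\theta}\le\frac{\theta}{64}.
$$

Thus $P(E_d)\ge\theta/64\ge\eta$ for $d\in S$. Lemma 4 supplies a set $S'$ and a guide.

**3) Execution.** Represent each group by a copy labeled with its tokens, and perform each draw as a task, by rejection sampling. Detach token $d$ at the first of the following events.

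- A draw at $H$ moves it to a receiver set containing a node with $a_d<\theta$. Hand the token to that node.
- A hop would move it to a node with $a_d=L$. Keep the token at the transmitter.
- The guide ends.

A detached token follows its own route to $d$. The guide continues to simulate it, and draws for groups with no attached tokens are replaced by coin tosses.

After detachment, a successful token has expected price less than $\theta$, and any other token less than $L$. The expected total price is at most

$$
\eta|S'|+(\theta+\eta L)|S'|\le3\theta|S'|. \qquad ∎
$$

### D. Performance Analysis

**Theorem 2.** There is an absolute constant $\delta>0$ such that every network of Section II with $D\ge2$ satisfies

$$
\frac{\lambda^\star}{\lambda_E}=O\!\left(\frac{D}{(\log^*D)^{\delta}}\right).
$$

The receptions of a single transmission may be arbitrarily correlated.

*Proof.* For large $D$, choose $\theta$ so that $\eta^{-\alpha}=\frac12\log^*D$. Then $\theta=O((\log^*D)^{-1/(2\alpha)})$, $\theta\le1$, and $\log^*(\theta^2D/32)\ge\eta^{-\alpha}$.

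Fix positive prices with $\sum_ec_eC_e=\lambda^\star$. While more than $\theta D$ destinations remain at the source, split off a label by Lemma 5. Serve each of the rest by its own route, at expected price at most $1$. This efficient plan has expected price at most $4\theta D$. For the remaining, bounded values of $D$, take $\theta=1$ and use individual routes only.

The load vectors of efficient plans form a convex set. We claim that one of them has $\mu_e<5\theta DC_e/\lambda^\star$ for all $e$. If not, a separating hyperplane gives a nonzero vector $c\ge0$ such that every efficient plan satisfies

$$
\sum_ec_e\mu_e\ge\frac{5\theta D}{\lambda^\star}\sum_ec_eC_e .
$$

Scale $c$ so that $\sum_ec_eC_e=0.9\lambda^\star$. Then raise all its entries until this sum is $\lambda^\star$. At these positive prices every efficient plan costs at least $4.5\theta D$, a contradiction.

Lemma 1 now gives $\lambda_E\ge\lambda^\star/(5\theta D)$, which proves the theorem with $\delta=1/(2\alpha)$. ∎

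### E. Complexity Issue

Theorem 1 holds even for centralized efficient policies with unlimited computation. Its networks are large and have widely varying capacities, and we have not optimized its constants. Theorem 2 is an existence result. Its policy uses the reception laws and central coordination, and we claim no efficient way to compute it.

## VII. Numerical Example

A strict loss already occurs with five nodes. The source has reliable links of capacity $2$ to relays $r_1$ and $r_2$. Relay $r_i$ has one unit-capacity interface. Destination $d_i$ always hears it, and the other destination hears it with probability $1/2$. Formula (1) gives $\lambda^\star=3/2$.

An uncoded plan transmits once from a random relay, and uses the other relay only if a destination is still missing. Each relay has load $3/4$, so $\lambda_U\ge4/3$.

For efficient policies, take $\Psi(o,S)=|S|$ and $\Psi(r_i,\{d_i\})=1$. Take $\Psi(r_i,S)=2$ whenever $S$ contains the other destination. The expected drop is $0$ on the source links and at most $1$ at each relay. Lemma 2 gives $\lambda_E\le1$, and two separate unicast flows approach this rate. Thus $\lambda_E=1$.

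## VIII. Conclusions

On non-interfering broadcast erasure links, the worst-case ratio of capacity to the throughput of efficient duplication lies between $\Omega(D/4^{\log^*D})$ and $O(D/(\log^*D)^\delta)$. The loss remains nearly linear against uncoded forwarding. A controller that is optimal on all such networks must therefore be able to enlarge, reassign or cancel the responsibility of a copy, or use coding.

Two gaps remain. We have not determined whether the dependence on $\log^*D$ is exponential or polynomial. We also do not know whether the additional factor $\log D$ in the uncoded comparison is necessary.
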